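\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Local Dependence and Information Divergence\\ from the Poisson Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Chen-Stein theorem for information divergence. Consider a sum of indicators with a dependency graph in which every neighborhood has expected count at most $1/4$, and let the mean $\lambda$ be bounded away from zero. The divergence of the sum from the Poisson distribution is at most a constant times $(b_1+b_2)/\lambda$, the two-moment quantity of Arratia, Goldstein and Gordon. As a bound uniform in $\lambda$ this has the optimal order. When higher local moments are small, the divergence has an asymptotic expansion, uniform in $\lambda$, whose leading term is a sum of squared factorial cumulants. For bounded $\lambda$ the condition on the neighborhoods is not needed. We deduce the exact asymptotic divergence for long head runs, for the sparse birthday problem, for strictly balanced subgraphs at their threshold, and for thinned sums with enough moments.
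\end{abstract}

\section{Introduction and preliminaries}

\IEEEPARstart{M}{ost} applications of Poisson approximation concern dependent events, and the standard tool for them is the Chen-Stein method \cite{Chen,AGG,BHJ}, which bounds total variation. Much less is known for the information divergence $D(P\Vert Q)=\sum P\ln(P/Q)$. Sums of independent Bernoulli variables are well understood \cite{HR,KHJ,ZH,BCG19}, and rates for thinned sums of independent variables are studied in \cite{HJK10,Yu,Kav}.

Harremo\"es, Johnson and Kontoyiannis \cite{HJK} proved that a random variable $W$ on $\mathbb{N}_0$ with mean $\lambda$ and variance at most $\lambda$ satisfies
\begin{equation}
D(W\Vert\Po(\lambda))\geq\frac{\theta^2}{4},\qquad\theta=\frac{\Var(W)}{\lambda}-1.\label{eq:HJK}
\end{equation}
This is asymptotically exact for the binomial distributions $\mathrm{Bi}(n,\lambda/n)$, which led them to interpret the phrase ``two moments suffice'' of \cite{AGG} in terms of statistical sufficiency. The phrase was coined for locally dependent events, however, and there an upper bound to go with (\ref{eq:HJK}) has been missing. The bound for dependent summands in \cite{KHJ} involves the joint entropy of all the indicators, and the results for dependent summands in \cite{Sason} concern the entropy of the sum. Here we show that two local moments bound the divergence, and that higher local moments determine it asymptotically.

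\begin{defn}
Let $(X_i)_{i\in I}$ be a finite or countable family of indicators with $p_i=\E[X_i]$ and $\lambda=\sum p_i<\infty$, and put $W=\sum X_i$. A graph on $I$ is a \emph{dependency graph} if $(X_i)_{i\in S}$ and $(X_i)_{i\in T}$ are independent whenever $S$ and $T$ are disjoint and not joined by an edge. We let $N_i$ consist of $i$ and its neighbors, and put
\[
d=\sup_i\sum_{j\in N_i}p_j,\qquad b_1=\sum_i\sum_{j\in N_i}p_ip_j,\qquad b_2=\sum_i\sum_{j\in N_i\setminus\{i\}}\E[X_iX_j].
\]
\end{defn}

The theorem of Arratia, Goldstein and Gordon \cite{AGG} gives $\Vert P-\Po(\lambda)\Vert_1\leq2(b_1+b_2)/\lambda$ for the distribution $P$ of $W$. Our first result is that the same quantity controls divergence.

\emph{Throughout the paper we fix $\lambda_0>0$ and assume $\lambda\geq\lambda_0$.} Outside the examples, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\lambda_0$ and on the order $r$ introduced below.

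\begin{thm}\label{thm:two}
If $W$ is a sum of indicators with a dependency graph and $d\leq1/4$, then
\[
D(W\Vert\Po(\lambda))\lesssim\frac{b_1+b_2}{\lambda}.
\]
\end{thm}

In symmetric examples $d=b_1/\lambda$, so the condition on $d$ holds as soon as the bound is small. Proposition \ref{prop:sharp} shows that the linear order cannot be improved. To reach the quadratic order of (\ref{eq:HJK}) we need higher analogues of $b_1+b_2$.

\begin{defn}
A \emph{cluster} of length $m$ is a sequence $i_1,\dots,i_m$ with $i_k\in N_{i_1}\cup\dots\cup N_{i_{k-1}}$ for $k\geq2$, divided into consecutive non-empty blocks in such a way that no index is repeated within a block. Its \emph{weight} is the product of $\E[X_K]$ over its blocks $K$, where $X_K=\prod_{i\in K}X_i$. Let $B_m$ be the total weight of all clusters of length $m$, and put
\[
\delta_r=\max_{1\leq m\leq r}\left(B_{m+1}/\lambda\right)^{1/m}.
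\]
\end{defn}

Thus $B_1=\lambda$ and $B_2=b_1+b_2$. The \emph{factorial cumulants} $\kappa_m$ of $W$ are the coefficients of $u^m/m!$ in the expansion of $\ln\E[(1+u)^W]$ as $u\uparrow0$. In particular $\kappa_1=\lambda$ and $\kappa_2=\lambda\theta$.

\begin{thm}\label{thm:main}
Let $W$ be a sum of indicators with a dependency graph, and let $r\in\mathbb{N}$. Assume that $d\leq1/4$, $\delta_r\leq1$ and $\E[W^r]<\infty$. Then
\[
D(W\Vert\Po(\lambda))=\frac{S_r}{2}+O\left(S_r^{3/2}+\delta_r^{\,r}\right),\qquad\text{where }S_r=\sum_{m=2}^r\frac{\kappa_m^2}{m!\,\lambda^m}.
\]
\end{thm}

There is no assumption on the signs of the cumulants. Theorem \ref{thm:full} gives the further terms of the expansion.

\begin{rem}\label{rem:bounded}
If $\lambda\leq\lambda_1$, then Theorems \ref{thm:two}, \ref{thm:main} and \ref{thm:full} hold without any condition on $d$, with constants that also depend on $\lambda_1$. We do not know whether the condition can be dropped for unbounded $\lambda$.
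\end{rem}

The case $r=3$ extends the sufficiency result of \cite{HJK} from binomial distributions to dependent sums.

\begin{cor}\label{cor:suff}
Under the assumptions of Theorem \ref{thm:main} with $r=3$,
\[
D(W\Vert\Po(\lambda))=\frac{\theta^2}{4}+O(\delta_3^3).
\]
If $\theta<0$, and $P^*$ minimizes the divergence from $\Po(\lambda)$ among the distributions with the mean and variance of $W$, then $D(W\Vert P^*)=O(\delta_3^3)$.
\end{cor}

\begin{proof}
Lemma \ref{lem:cluster} below gives $|\kappa_2|\leq\lambda\delta_3$ and $|\kappa_3|\leq2\lambda\delta_3^2$. Hence $S_3=\theta^2/2+O(\delta_3^4)=O(\delta_3^2)$, which proves the first claim. By the Pythagorean inequality \cite{Csiszar} and (\ref{eq:HJK}),
\[
D(W\Vert P^*)\leq D(W\Vert\Po(\lambda))-D(P^*\Vert\Po(\lambda))\leq D(W\Vert\Po(\lambda))-\theta^2/4.\qedhere
\]
\end{proof}

Theorem \ref{thm:main} also shows when the variance does not determine the divergence. For head runs and for triangles in a sparse random graph the divergence is asymptotic to $\theta^2/4$. For four-cycles the third cumulant contributes at the same order. For birthday coincidences over $N$ days the third cumulant dominates: in the range of Proposition \ref{prop:birthday} the divergence is asymptotic to $2/(3N)$, whereas $\theta^2/4=1/(4N^2)$.

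The proofs have two parts. The first is an expansion of $P$ in a weighted total variation norm. It is in the tradition of the expansions by Stein's method in \cite{Barbour,BE,BX} and, for normal approximation under local dependence, \cite{LA}. Such an estimate does not bound divergence by itself, since a small mass costs much if it is concentrated on few points or placed far out in the tail. The second part deals with these two possibilities. Local dependence bounds each point probability by a monotone envelope plus a fraction of a one-sided average of the others, and the maximal inequality of Hardy and Littlewood \cite{HL} absorbs the average. The envelope then controls the tail. For a Gaussian target, a passage from Stein's method to divergence that relies on Fisher information was found in \cite{LNP}.

Sections \ref{sec:signed} and \ref{sec:moment} contain the first part and Section \ref{sec:reg} the second. Section \ref{sec:upper} proves Theorem \ref{thm:two} and a version for size-bias couplings, and Section \ref{sec:asymp} proves the expansions. The examples are in Section \ref{sec:ex}, with two counting arguments left to the appendix.

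\section{Inequalities for signed measures}\label{sec:signed}

We write $\pi(x)$ for the point probabilities of $\Po(\lambda)$ and $x_0=\lfloor\lambda\rfloor$ for its mode. We use the weights and the norm
\[
\omega(x)=1+\frac{(\lambda-x)_+^2}{\lambda},\qquad\zeta(x)=1+\frac{|x-\lambda|}{\lambda^{1/2}},\qquad\Vert R\Vert_\omega=\sum_{x\geq0}\omega(x)|R(x)|.
\]
Note that $\omega$ is non-increasing and $\Vert\pi\Vert_\omega\leq2$. Since $\lambda\geq\lambda_0$, each fixed moment of $\zeta$ under $\pi$ is bounded.

Let $R$ be a finite signed measure on $\mathbb{N}_0$ with a finite first absolute moment and $\sum(x-\lambda)R(x)=0$. Define
\begin{align}
c_R(x)&=\sum_{y>x}(y-\lambda)R(y),\qquad a_R(x)=\frac{c_R(x)}{\lambda\pi(x)},\nonumber\\
J_R(x)&=c_R(x)-\lambda R(x)=c_R(x-1)-xR(x).\label{eq:J}
\end{align}
All three are linear in $R$, and $a_\pi=1$ and $J_\pi=0$. For a probability distribution $P$, the ratio $c_P/P$ is the discrete Stein kernel of \cite{CP} up to normalization, and $\sum_xc_P(x)$ is the variance. With $\hat R(z)=\sum R(x)z^x$ and $u=z-1$ we have
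\begin{equation}
\hat J_R(z)=\frac{z}{u}\left(\hat R'(z)-\lambda\hat R(z)\right),\qquad0\leq z<1.\label{eq:Jgf}
\end{equation}
The next lemma is a weighted form of the usual bound for the Stein equation.

\begin{lem}\label{lem:stein}
Assume also that $\sum R(x)=0$, and that $\eta=\Vert J_R\Vert_\omega/\lambda$ is finite. Then
\[
\Vert\pi a_R\Vert_\omega\leq8\eta,\qquad\Vert R\Vert_\omega\leq9\eta,\qquad\sum_x\frac{x}{\lambda}|R(x)|\leq9\eta,\qquad|a_R(x_0)|\leq3\eta,
\]
and $\pi[s,\infty)\,|a_R(s)|\leq4\eta$ for every $s\geq x_0$.
\end{lem}

\begin{proof}
We drop the subscript $R$. Elimination of $R(y)$ from (\ref{eq:J}) gives
\begin{equation}
a(y)-a(y-1)=\frac{y-\lambda}{y\pi(y)}\cdot\frac{J(y)}{\lambda},\qquad y\geq1.\label{eq:da}
\end{equation}
The Poisson distribution satisfies
\[
\sum_{x\geq y}(x-\lambda)\pi(x)=\sum_{x<y}(\lambda-x)\pi(x)=y\pi(y),\qquad
\sum_{x<y}(\lambda-x)^2\pi(x)=(\lambda-y)y\pi(y)+\lambda\pi[0,y).
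\]
Therefore
\begin{align}
\frac{y-\lambda}{y\pi(y)}\,\pi[y,\infty)&\leq1&&\text{for }y>x_0,\label{eq:mills}\\
\frac{\lambda-y}{y\pi(y)}\sum_{x<y}\omega(x)\pi(x)&\leq2+\frac{(\lambda-y)^2}{\lambda}\leq2\omega(y)&&\text{for }1\leq y\leq x_0.\nonumber
\end{align}
We write $a(x)-a(x_0)$ as a sum of the increments (\ref{eq:da}) and change the order of summation to get
\[
\sum_x\omega(x)\pi(x)|a(x)-a(x_0)|\leq2\eta.
\]
Since $\sum\pi a=\sum(R+J/\lambda)=\sum J/\lambda$, it follows that $|a(x_0)|\leq3\eta$ and $\Vert\pi a\Vert_\omega\leq8\eta$. The two bounds on $R$ follow from the two expressions in (\ref{eq:J}). For the last claim, sum (\ref{eq:da}) over $x_0<y\leq s$ and use (\ref{eq:mills}) with $\pi[s,\infty)\leq\pi[y,\infty)$.
\end{proof}

\section{Moment calculations}\label{sec:moment}

In this section the assumptions of Theorem \ref{thm:main} are in force and $\delta=\delta_r$. We put
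\[
\Lambda(u)=\sum_{m=2}^r\frac{\kappa_m}{m!}u^m.
\]
For $T\subseteq I$ let $W_T=\sum_{i\in T}X_i$. Only equal or adjacent indices contribute to the variance, so
\begin{equation}
\Var(W_T)\leq\lambda+b_2.\label{eq:var}
\end{equation}

\begin{lem}\label{lem:cluster}
We have $|\kappa_m|\leq(m-1)!\,B_m$ for $m\leq r$. There is a signed measure $M$ with $\Vert M\Vert_\omega\lesssim B_{r+1}$ such that
\begin{equation}
\hat P'(z)=\left(\lambda+\Lambda'(u)\right)\hat P(z)+u^r\hat M(z),\qquad0\leq z\leq1.\label{eq:ode}
\end{equation}
\end{lem}

\begin{proof}
Enumerate $I$. For $U\subseteq T\subseteq I$ telescoping gives
\begin{equation}
z^{W_T}=z^{W_U}+u\sum_{j\in T\setminus U}X_jz^{W_{T_j}},\qquad T_j=U\cup\{k\in T:k<j\}.\label{eq:tele}
\end{equation}
Consider a cluster $i_1,\dots,i_m$ with last block $K$. Let $\beta$ be the product of $\E[X_{K'}]$ over its other blocks $K'$, and let $U=I\setminus(N_{i_1}\cup\dots\cup N_{i_m})$. By a \emph{term} belonging to this cluster we mean an expression
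\[
\pm u^{m-1}\beta\,\E\left[X_Kz^{W_T}\right]\qquad\text{with }U\subseteq T\subseteq I\setminus K.
\]
The variables $X_K$ and $W_U$ are independent. If we use (\ref{eq:tele}) first for $T$ and then for $I$, we obtain
\begin{equation}
\E\left[X_Kz^{W_T}\right]=\E[X_K]\hat P(z)+u\sum_{j\in T\setminus U}\E\left[X_KX_jz^{W_{T_j}}\right]-u\,\E[X_K]\sum_{j\in I\setminus U}\E\left[X_jz^{W_{I_j}}\right].\label{eq:step}
\end{equation}
So a term equals $\pm u^{m-1}\hat P(z)$ times the weight of its cluster, plus terms belonging to clusters of length $m+1$. In the first sum $j$ is appended to the block $K$, and in the second sum $j$ starts a new block.

We start from $\hat P'(z)=\sum_i\E[X_iz^{W_{I\setminus\{i\}}}]$ and apply (\ref{eq:step}) to all terms, $r$ times in succession. A cluster determines its predecessor, so each cluster occurs at most once, and all the series converge absolutely. The result is
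\[
\hat P'(z)=\hat P(z)\sum_{m=1}^r\alpha_mu^{m-1}+u^r\hat M(z),\qquad|\alpha_m|\leq B_m,
\]
where $M$ is a sum of measures $x\mapsto\pm\beta\Pr(X_K=1,W_T=x)$, at most one for each cluster of length $r+1$. Division by $\hat P$ and integration give $\ln\hat P=\sum_{m\leq r}\alpha_mu^m/m+O(|u|^{r+1})$ as $u\uparrow0$. Hence $\alpha_m=\kappa_m/(m-1)!$.

As $\omega$ is non-increasing, $\E[X_K\omega(W_T)]\leq\E[X_K]\,\E[\omega(W_U)]$. By (\ref{eq:var}) we have $\Var(W_U)\leq2\lambda$, and $0\leq\lambda-\E[W_U]\leq(r+1)d$. Thus $\E[\omega(W_U)]\lesssim1$, which gives the bound on $M$.
\end{proof}

We solve (\ref{eq:ode}) approximately by the signed measures $Q_j$ with
\begin{equation}
\hat Q_j(z)=e^{\lambda u}\sum_{n=0}^j\frac{\Lambda(u)^n}{n!}.\label{eq:Q}
\end{equation}
They have total mass $1$ and first moment $\lambda$. We write $Q=Q_{r-1}=(1+q)\pi$.

To describe $q$ we use the Poisson-Charlier polynomials
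\[
C_k^\lambda(x)=(\lambda^kk!)^{-1/2}\sum_{\ell=0}^k\binom{k}{\ell}(-\lambda)^{k-\ell}x^{\underline{\ell}},
\]
where $x^{\underline{\ell}}$ is the falling factorial. They are orthonormal with respect to $\pi$. With $v=\lambda^{1/2}u$, the generating function of $\pi C_k^\lambda$ is $(k!)^{-1/2}v^ke^{\lambda u}$. The recurrence
\[
(k+1)^{1/2}C_{k+1}^\lambda(x)=\lambda^{-1/2}(x-\lambda-k)C_k^\lambda(x)-k^{1/2}C_{k-1}^\lambda(x)
\]
shows that $|C_k^\lambda|\lesssim\zeta^k$ for $k\leq r^2$. We put $\varepsilon_m=\kappa_m(m!\,\lambda^m)^{-1/2}$, so that $S_r=\sum_{m=2}^r\varepsilon_m^2$.

\begin{prop}\label{prop:approx}
We have $S_r\lesssim\delta^2$ and $\Vert J_{P-Q}\Vert_\omega\lesssim\lambda\delta^r$. Furthermore,
\begin{equation}
|q|+|a_Q-1|\lesssim S_r^{1/2}\zeta^{r^2},\qquad\Bigl|q-\sum_{m=2}^r\varepsilon_mC_m^\lambda\Bigr|\lesssim S_r\,\zeta^{r^2}.\label{eq:poly}
\end{equation}
\end{prop}

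\begin{proof}
Lemma \ref{lem:cluster} gives $|\kappa_m|\lesssim\lambda\delta$ for $2\leq m\leq r$, so $S_r\lesssim\delta^2$. Let $R_j=P-Q_j$ and $R_{-1}=P$. From (\ref{eq:Jgf}), (\ref{eq:ode}) and (\ref{eq:Q}) we get
\[
\hat J_{R_j}=z\left(\frac{\Lambda'(u)}{u}\hat R_{j-1}+u^{r-1}\hat M\right),\qquad j\geq0.
\]
Multiplication by $z$ is a shift to the right and does not increase $\Vert\cdot\Vert_\omega$. Multiplication by $u$ at most doubles it. Hence
\[
\Vert J_{R_j}\Vert_\omega\lesssim\lambda\delta\Vert R_{j-1}\Vert_\omega+\lambda\delta^r.
\]
Since $\Vert P\Vert_\omega\leq3$, induction with Lemma \ref{lem:stein} gives $\Vert J_{R_j}\Vert_\omega\lesssim\lambda\delta^{j+1}$ for $j\leq r-1$.

For $r=1$ the left-hand sides in (\ref{eq:poly}) vanish. For $r\geq2$ write $\hat Q=e^{\lambda u}\Theta(v)$. We have $\Lambda=\sum\varepsilon_m(m!)^{-1/2}v^m$, and $\Theta-1-\Lambda$ is a polynomial in $v$ of degree at most $r^2$ with coefficients $O(S_r)$. This proves both estimates for $q$. Finally, (\ref{eq:Jgf}) gives $\hat J_Q=\lambda ze^{\lambda u}\Theta'(v)/v$, where $\Theta'(v)/v$ is a polynomial with coefficients $O(S_r^{1/2})$. Thus $J_Q(x)=x\pi(x)q_1(x-1)$ for a polynomial $q_1$ with $|q_1|\lesssim S_r^{1/2}\zeta^{r^2-2}$. The remaining estimate follows from
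\[
a_Q(x)=1+q(x)+\frac{x}{\lambda}q_1(x-1).\qedhere
\]
\end{proof}

\section{Regularity of point probabilities}\label{sec:reg}

In this section $W$ is any random variable on $\mathbb{N}_0$ with mean $\lambda$ and distribution $P=f\pi$. Our aim is to show that the set $\{f>3\}$ contributes little to the divergence. We use two conditions, in which $r\in\mathbb{N}$ and $0\leq\delta\leq1$.
\begin{enumerate}
\item[(A)] There is a signed measure $Q=(1+q)\pi$ with total mass $1$ and first moment $\lambda$ such that $|q|+|a_Q-1|\lesssim\delta\zeta^{r^2}$, and $R=P-Q$ satisfies $\Vert J_R\Vert_\omega\lesssim\lambda\delta^r$.
\item[(B)] There is an integer random variable $L$ with $0\leq L\leq W$ and $\E[L\,1_{L\geq r}]\leq\delta^r$ such that
\begin{equation}
J_P(x)\geq-\lambda\Pr(W-L<x\leq W)\text{ for all }x,\qquad\E[L\mid W]\leq\frac{\max\{W,\lambda\}}{4\lambda}.\label{eq:B}
\end{equation}
\end{enumerate}

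\begin{lem}\label{lem:AB}
A sum of indicators with a dependency graph and $d\leq1/4$ satisfies (\ref{eq:B}) for some $L$ with $0\leq L\leq W$. Under the assumptions of Theorem \ref{thm:main}, conditions (A) and (B) hold with $\delta=\delta_r$.
\end{lem}

\begin{proof}
Condition (A) is contained in Proposition \ref{prop:approx}. Choose an index $i$ with probability $p_i/\lambda$, independently of the indicators, and let $L=W_{N_i}$. By (\ref{eq:J}),
\[
J_P(x)=\sum_i\Pr(X_i=1,W>x)-\lambda\Pr(W\geq x).
\]
The $i$th summand is at least $\Pr(X_i=1,W_{I\setminus N_i}\geq x)=p_i\Pr(W_{I\setminus N_i}\geq x)$, which gives the first inequality in (\ref{eq:B}). The second holds because $\sum_ip_iW_{N_i}=\sum_jX_j\sum_{i\in N_j}p_i\leq dW$. Finally, $\lambda\E[L^{\underline{r}}]$ is the total weight of the clusters that consist of one index $i$ followed by a block of $r$ indices from $N_i$. Hence $\E[L\,1_{L\geq r}]\leq\E[L^{\underline{r}}]\leq B_{r+1}/\lambda$.
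\end{proof}

For the rest of the section we assume (A) and (B). On $\{f>3\}$ we have $f\leq3(f-2)\leq3(|q|^r+|R|/\pi)$. Lemma \ref{lem:stein} therefore gives
\begin{equation}
\sum_{f(x)>3}\left(\omega(x)+\frac{x}{\lambda}\right)P(x)\lesssim\delta^r.\label{eq:mass}
\end{equation}

We compare a rescaled version $\mu$ of $P$ with an envelope $w$. With $x'=\max\{x-1,x_0\}$, let
\[
\pi^\circ(x)=\frac{\max\{x,\lambda\}}{\lambda}\pi(x),\qquad\mu(x)=f(x)\pi^\circ(x),\qquad w(x)=\max\left\{\pi(x'),\frac{c_P(x')}{\lambda}\right\}.
\]
Both $\pi$ and $c_P$ are non-decreasing up to $x_0$ and non-increasing from $x_0$ on. Hence $w$ is non-increasing, and $\pi^\circ(x)\leq\pi(x')\leq w(x)$. We use the first expression in (\ref{eq:J}) for $x\leq x_0$ and the second for $x>x_0$. Together with (\ref{eq:B}) this gives
\begin{equation}
\mu(x)\leq\frac{\max\{c_P(x-1),c_P(x)\}}{\lambda}+\Pr(W-L<x\leq W),\qquad\E[L\,1_{W=x}]\leq\frac{\mu(x)}{4}.\label{eq:self}
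\end{equation}
The first term in the bound on $\mu(x)$ is at most $w(x)$.

For $g\geq0$ on $\mathbb{N}_0$, let $g^*(y)$ be the largest average of $g$ over an interval of $\mathbb{N}_0$ with right endpoint $y$. The maximal theorem \cite{HL} states that $\sum(g^*)^2\leq4\sum g^2$. If we apply it to $g1_{[0,n]}$, we get the same inequality with both sums restricted to $[0,n]$. Since $w$ is non-increasing, it follows that
\begin{equation}
\Vert g^*\Vert\leq2\Vert g\Vert,\qquad\text{where }\Vert g\Vert^2=\sum_xw(x)g(x)^2.\label{eq:HL}
\end{equation}

\begin{lem}\label{lem:L2}
The function $g=(\mu/w-3)_+$ satisfies $\sum\mu g\lesssim\delta^r$.
\end{lem}

\begin{proof}
For $x\geq2\lambda$ we have $c_P(x-1)\geq xP(x)/2$ and so $\mu(x)\leq2w(x)$. Thus $A=\{g>0\}$ is a subset of $[0,2\lambda)$, and $\Vert g\Vert$ is finite. Also $A\subseteq\{f>3\}$, so (\ref{eq:mass}) gives $w(A)\leq\mu(A)\lesssim\delta^r$.

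We have $\mu=w(g+3)$ on $A$. Multiplying (\ref{eq:self}) by $g(x)$ and summing, we obtain
\[
\Vert g\Vert^2\leq\E[Z],\qquad\text{where }Z=\sum_{W-L<x\leq W}g(x)\leq L\,g^*(W).
\]
We split the expectation into three parts. By (\ref{eq:self}) and (\ref{eq:HL}),
\[
\E[Z\,1_{W\in A}]\leq\frac14\sum_Aw(g+3)g^*\leq\frac12\Vert g\Vert^2+\frac32w(A)^{1/2}\Vert g\Vert.
\]
Outside $A$ we have $\mu\leq3w$. If $L<r$, then $Z\leq L\sum_{j=0}^{r-1}g(W-j)$, where $g=0$ on the negative integers. As $w$ is non-increasing,
\[
\E[Z\,1_{W\notin A,\,L<r}]\leq r\sum wg\leq r\,w(A)^{1/2}\Vert g\Vert.
\]
The Cauchy-Schwarz inequality gives
\[
\E[Z\,1_{W\notin A,\,L\geq r}]\leq\E[L\,1_{L\geq r}]^{1/2}\,\E\left[L\,g^*(W)^2\,1_{W\notin A}\right]^{1/2}\leq2\delta^{r/2}\Vert g\Vert.
\]
Altogether $\Vert g\Vert^2\leq\frac12\Vert g\Vert^2+O(\delta^{r/2})\Vert g\Vert$, so $\Vert g\Vert^2\lesssim\delta^r$. The lemma follows from $\sum\mu g\leq\Vert g\Vert^2+3w(A)^{1/2}\Vert g\Vert$.
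\end{proof}

\begin{prop}\label{prop:tail}
Under (A) and (B), $\sum_{f(x)>3}P(x)\ln f(x)\lesssim\delta^r$.
\end{prop}

\begin{proof}
We have $\ln f\leq\ln3+g+\ln(w/\pi^\circ)$ and $P\leq\mu$. By (\ref{eq:mass}) and Lemma \ref{lem:L2}, only the term $\ln(w/\pi^\circ)$ remains. Write $a=a_P=a_Q+a_R$, so that $w(x)=\pi(x')\max\{1,a(x')\}$. By (A) and Lemma \ref{lem:stein} there is a constant $A_0\geq3$, depending only on $\lambda_0$ and $r$, with $a(x_0)\leq A_0$.

\textbf{Case $x\leq x_0$.} Here $w(x)/\pi^\circ(x)\leq A_0\pi(x_0)/\pi(x)$, and
\begin{equation}
\ln\frac{\pi(x_0)}{\pi(x)}\leq\int_x^\lambda\ln\frac{\lambda}{y}\,\mathrm{d}y\leq\frac{(\lambda-x)^2}{\lambda}.\label{eq:left}
\end{equation}
Hence these points contribute $O(\delta^r)$ by (\ref{eq:mass}).

\textbf{Case $x>x_0$.} Here $w(x)/\pi^\circ(x)=\max\{1,a(x-1)\}$. Let $s$ be the first integer above $x_0$ with $a(s)>A_0$. The ratio is at most $A_0$ for $x\leq s$, and for all $x$ if there is no such $s$, so these points are covered by (\ref{eq:mass}). For $x>s$ we use $c_P(x-1)\leq c_P(s-1)\leq A_0\lambda\pi(s-1)$ to get
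\[
\ln\frac{w(x)}{\pi^\circ(x)}\leq\ln A_0+\ln\frac{\pi(s-1)}{\pi(x-1)}\leq\ln A_0+\frac{(x-s)(x-\lambda)}{\lambda}.
\]
Since $a\leq2+|a_Q-1|^r+|a_R|$, condition (A) and Lemma \ref{lem:stein} give
\[
\sum_{x>s}P(x)\frac{(x-s)(x-\lambda)}{\lambda}=\sum_{y\geq s}\frac{c_P(y)}{\lambda}=\sum_{y\geq s}\pi(y)a(y)\leq2\pi[s,\infty)+O(\delta^r).
\]
It remains to show that $\pi[s,\infty)\lesssim\delta^r$. As $a(s)>3$, either $|a_R(s)|>1$ or $|a_Q(s)-1|>1$. In the first case the last claim of Lemma \ref{lem:stein} applies. In the second case $1\lesssim\delta\zeta(y)^{r^2}$ for all $y\geq s$, and we apply Markov's inequality to the $r$th power of the right-hand side.
\end{proof}

\section{Upper bounds}\label{sec:upper}

With $\phi(t)=t\ln t-t+1$ we have $D(P\Vert\pi)=\sum\pi\phi(f)$. Let
\[
\phi_k(t)=\sum_{j=2}^{k-1}\frac{(-1)^jt^j}{j(j-1)}
\]
be the Taylor polynomial of $\phi(1+t)$ of order $k-1$. In particular $\phi_1=\phi_2=0$.

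\begin{lem}\label{lem:taylor}
Under (A) and (B), and for $k\in\{3,r\}$,
\[
\Bigl|D(P\Vert\pi)-\sum\pi\phi_k(q)\Bigr|\lesssim\delta^r+\sum\pi|q|^k.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:stein} and Proposition \ref{prop:tail} it is enough to verify the pointwise inequality
\[
|\phi(f)-\phi_k(q)|\lesssim|f-1-q|+|q|^k+1_{f>3}\,f\ln f.
\]
If $f\leq3$ and $|q|\leq1/2$, convexity gives $|\phi(f)-\phi(1+q)|\leq2|f-1-q|$, and we apply Taylor's formula. If $f\leq3$ and $|q|>1/2$, both $\phi(f)$ and $\phi_k(q)$ are $O(|q|^k)$. If $f>3$, then $0\leq\phi(f)\leq f\ln f$ and $|\phi_k(q)|\lesssim1+|q|^k\leq f\ln f+|q|^k$.
\end{proof}

We prove Theorem \ref{thm:two} together with its counterpart for the coupling approach of \cite{BHJ}.

\begin{thm}\label{thm:coupling}
Let $W$ be any random variable on $\mathbb{N}_0$ with mean $\lambda\geq\lambda_0$. Let $V$ be defined on the same space, with $\Pr(V=x)=(x+1)\Pr(W=x+1)/\lambda$. If $\E[(W-V)_+\mid W]\leq\max\{W,\lambda\}/(4\lambda)$, then
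\[
D(W\Vert\Po(\lambda))\lesssim\E\bigl[|W-V|\,\omega(\min\{W,V\})\bigr].
\]
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:coupling}]
In each theorem let $\delta$ denote the right-hand side, which we may assume to be finite. In Theorem \ref{thm:coupling} we have
\[
J_P(x)=\lambda\left(\Pr(V\geq x)-\Pr(W\geq x)\right).
\]
So $\Vert J_P\Vert_\omega\leq\lambda\delta$, and $L=(W-V)_+$ satisfies (\ref{eq:B}) and $\E[L]\leq\delta$. In Theorem \ref{thm:two} we take $L$ from Lemma \ref{lem:AB}.

\textbf{Case $\delta\leq1$.} In both theorems (A) and (B) hold with $r=1$ and $Q=\pi$. Lemma \ref{lem:taylor} with $k=1$ gives the result.

\textbf{Case $\delta>1$.} The variance $\sigma^2$ of $W$ is at most $2\lambda\delta$, by (\ref{eq:var}) or by $\sigma^2=\lambda+\sum J_P$. The inequalities (\ref{eq:self}) depend only on (\ref{eq:B}). We multiply the first by $\mu(x)$, sum, and use the unweighted maximal theorem to get
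\[
\sum\mu^2\leq\frac{1}{\lambda}\Bigl(2\sum c_P^2\Bigr)^{1/2}\Bigl(\sum\mu^2\Bigr)^{1/2}+\frac12\sum\mu^2.
\]
Here $\mu$ is summable, $0\leq c_P\leq\sigma$ and $\sum c_P=\sigma^2$. Hence $\sum P^2\leq\sum\mu^2\leq8\sigma^3/\lambda^2$, and
\begin{equation}
\sum P\ln P\leq\ln\sum P^2\leq-\tfrac12\ln\lambda+O(\delta).\label{eq:ent}
\end{equation}
Chebyshev's inequality gives $\lambda^{-1/2}\lesssim\pi(x_0)$. For $x>x_0$ we have $\ln(\pi(x_0)/\pi(x))\leq(x-x_0)(x-\lambda)/\lambda$, and with (\ref{eq:left}) this gives $-\ln\pi\leq\frac12\ln\lambda+O(\zeta^2)$. We take the expectation under $P$ and add (\ref{eq:ent}).
\end{proof}

\begin{prop}\label{prop:sharp}
For each $\delta\in(0,1]$ there is a sequence of sums of indicators with dependency graphs such that $d\leq1/4$, $\lambda\to\infty$, $(b_1+b_2)/\lambda\to\delta$ and $\liminf D(W\Vert\Po(\lambda))\geq\delta/8$. Moreover, Theorem \ref{thm:coupling} fails without the assumption on the conditional expectation.
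\end{prop}

\begin{proof}
If $P(A)\geq\varepsilon\geq\pi(A)$, then Jensen's inequality for $\phi$ gives $D(P\Vert\pi)\geq\varepsilon\ln(\varepsilon/\pi(A))-\varepsilon$. Let $\lambda\to\infty$ through the integers.

For the first claim take $4\lambda$ identical copies of one indicator with mean $\varepsilon=\delta/(16\lambda)$, joined in a clique. Add $\lambda^2$ independent indicators with equal means, so that the total mean is $\lambda$. Eventually $d=\delta/4$, and $b_1/\lambda\to0$ while $b_2/\lambda\to\delta$. The set $A=[4\lambda,\infty)$ has $P(A)\geq\varepsilon$ and $\pi(A)\leq e^{-2\lambda}$, so $D(P\Vert\pi)\geq\varepsilon(2\lambda+\ln\varepsilon-1)\to\delta/8$.

For the second claim fix $\varepsilon\in(0,1)$. Let $(W,V)=(\lambda,\lambda-1)$ with probability $\varepsilon$, and otherwise let $W=V$ be Poisson. The expectation in the bound is at most $2\varepsilon$, but the choice $A=\{\lambda\}$ shows that the divergence tends to infinity.
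\end{proof}

\section{Asymptotic expansions}\label{sec:asymp}

The next result is a counterpart, for Poisson approximation under local dependence, of the expansion of Bobkov, Chistyakov and G\"otze \cite{BCG13} in the entropic central limit theorem.

\begin{thm}\label{thm:full}
Under the assumptions of Theorem \ref{thm:main}, let $q=Q_{r-1}/\pi-1$ be the polynomial determined by $\lambda,\kappa_2,\dots,\kappa_r$ through (\ref{eq:Q}). Then
\[
D(W\Vert\Po(\lambda))=\sum_{j=2}^{r-1}\frac{(-1)^j}{j(j-1)}\sum_x\pi(x)q(x)^j+O(\delta_r^{\,r}).
\]
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:AB} with Lemma \ref{lem:taylor} for $k=r$, and note that $\sum\pi|q|^r\lesssim\delta_r^{\,r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eq:poly}) and orthonormality, $\sum\pi q^2=S_r+O(S_r^{3/2})$ and $\sum\pi|q|^3\lesssim S_r^{3/2}$. Now use Lemma \ref{lem:AB} and Lemma \ref{lem:taylor} with $k=3$.
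\end{proof}

\begin{proof}[Proof of Remark \ref{rem:bounded}]
The condition on $d$, or its consequence (\ref{eq:B}), was used in three places. In Lemma \ref{lem:cluster} it served to bound $\E[\omega(W_U)]$, and now $\omega\leq1+\lambda_1$. In Lemma \ref{lem:L2} the function $g$ is now bounded, because it vanishes outside $[0,2\lambda)$ and $g\leq f\leq1/\pi$. Hence $\sum\mu g\lesssim\mu(A)\lesssim\delta^r$ by (\ref{eq:mass}). Finally, the bound on $\sum P\ln P$ in (\ref{eq:ent}) now follows from $\sum P\ln P\leq0$.
\end{proof}

\section{Runs, birthdays, subgraphs and thinned sums}\label{sec:ex}

We begin with a case in which the variance is sufficient.

\begin{prop}
Place $n\geq2t+1$ independent fair coin tosses on a circle. Let $W$ count the tails that are followed by $t$ heads, and put $d=(2t+1)2^{-t-1}$. As $t\to\infty$, uniformly in $n$ with $\lambda=n2^{-t-1}\geq\lambda_0$,
\[
D(W\Vert\Po(\lambda))=d^2/4+O(d^3).
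\]
\end{prop}

\begin{proof}
Join positions at distance at most $t$. Adjacent indicators exclude each other, so $\theta=-d$, and a cluster of length $m$ has weight at most $2^{-m(t+1)}$. Hence $B_m\leq2^{m-1}(m-1)!\,\lambda d^{m-1}$ and $\delta_3=O(d)$. Corollary \ref{cor:suff} applies.
\end{proof}

In the birthday problem the indicators are pairwise independent, and the variance misses the main effect. The leading term turns out not to depend on the number of people.

\begin{prop}\label{prop:birthday}
Let $W$ be the number of pairs with the same birthday among $n$ people, whose birthdays are independent and uniform over $N$ days. Fix $\varepsilon>0$. If $N\to\infty$ with $n\leq N^{1-\varepsilon}$ and $\lambda=\binom n2/N\geq\lambda_0$, then
\[
N\cdot D(W\Vert\Po(\lambda))\to\frac23.
\]
\end{prop}

Next let $H$ be a graph with $v(H)$ vertices and $e(H)\geq2$ edges, and put $\rho=v(H)/e(H)$. The graph is \emph{strictly balanced} if $v(K)-\rho e(K)>0$ for all non-empty proper subgraphs $K$. Let $\gamma$ be the least value of $v(K)-\rho e(K)$ when $K$ is the intersection of two distinct copies of $H$ with a common edge.

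\begin{prop}\label{prop:graph}
Let $H$ be strictly balanced with at least two edges, and fix $\tau>0$. Let $W$ be the number of copies of $H$ in the random graph $G(n,\tau n^{-\rho})$, and let $\lambda=\E[W]$. Then $n^{2\gamma}D(W\Vert\Po(\lambda))$ has a finite positive limit. For triangles and for four-cycles $\gamma=1$, and the limits are respectively
\[
\frac{9\tau^4}{4}\qquad\text{and}\qquad4\tau^4(1+\tau)^2+\frac{32}{3}.
\]
\end{prop}

Both propositions are proved in the appendix. The term $32/3$ is the contribution of the third cumulant. It appears because two four-cycles that share a path of length two create a third four-cycle.

Finally we return to the setting of \cite{HJK}. The thinning $\alpha\circ Y$ is a variable that is binomial with parameters $Y$ and $\alpha$ given $Y$.

\begin{prop}
Let $k\geq2$, and let $Y,Y_1,Y_2,\dots$ be independent and identically distributed on $\mathbb{N}_0$ with mean $\lambda>0$. Assume that $\E[Y^{2k}]<\infty$ and $\E[Y^{\underline{m}}]=\lambda^m$ for $m<k$. Then
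\[
n^{2k-2}D\Bigl(\frac1n\circ\sum_{j=1}^nY_j\Bigm\Vert\Po(\lambda)\Bigr)\to\frac{\E[C_k^\lambda(Y)]^2}{2}.
\]
\end{prop}

\begin{proof}
Write each $\frac1n\circ Y_j$ as the sum of the indicators of $\frac1n\circ Y_j\geq\ell$, $\ell\in\mathbb{N}$, and join these indicators in a clique. Thinning multiplies the $m$th factorial moment by $n^{-m}$. Therefore $B_m=O(n^{1-m})$ for $m\leq2k$, and the factorial cumulants of the sum are $n^{1-m}$ times those of $Y$. The latter vanish for $2\leq m<k$, and the $k$th equals $(k!\,\lambda^k)^{1/2}\E[C_k^\lambda(Y)]$. Apply Theorem \ref{thm:main} with $r=2k-1$.
\end{proof}

Thus the asymptotic lower bounds of \cite{HJK} are tight when $2k$ moments exist, whatever the sign of $\E[C_k^\lambda(Y)]$. This includes the ultra log-concave distributions, for which tightness was conjectured there.

\section{Appendix}

Let $I$ be finite. Call a tuple in $I^m$ \emph{connected} if its entries span a connected subgraph of the dependency graph. Give a partition of its entries into $k$ blocks the weight $\prod\E[X_K]$, or the weight zero if some block contains a repeated index. The relation between moments and cumulants shows that $\kappa_m$ is the sum of these weights, multiplied by $(-1)^{k-1}(k-1)!$, over all tuples and partitions. For a tuple that is not connected the block moments factorize, and the sum over its partitions vanishes. Hence both $\kappa_m$ and $B_m$ can be estimated by counting connected tuples with partitions.

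We shall also use the following observation. Suppose that $B_m/\lambda=O(h^{\gamma_m})$ for each $m\geq2$ as $h\to0$, where $\gamma_m>0$ and $\gamma_m\to\infty$. Then $\min_{m\leq r}r\gamma_{m+1}/m\to\infty$ as $r\to\infty$. Consequently,
\begin{equation}
\text{for every }A>0\text{ and all sufficiently large fixed }r,\quad\delta_r^{\,r}=O(h^A).\label{eq:any}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:birthday}]
The indices are the pairs of people, and two pairs are adjacent if they intersect. Thus $d=(2n-3)/N\to0$. Regard a block of distinct pairs as a graph, and let its rank $\ell$ be the number of its vertices minus the number of its components. The block has probability $N^{-\ell}$ and contains at most $\ell(\ell+1)/2$ pairs.

If the ranks in a partition of a connected $m$-tuple add up to $s$, then the tuple involves at most $s+1$ people, and $m\leq s(s+1)/2$. The total weight of such partitions is
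\[
O(n^{s+1}N^{-s})=O\left(\lambda(n/N)^{s-1}\right).
\]
So (\ref{eq:any}) applies with $h=N^{-\varepsilon}$, and we fix $r\geq3$ with $\delta_r^{\,r}=O(N^{-2})$.

Pairwise independence gives $\kappa_2=-\lambda/N$. For $m\geq4$ we have $s\geq3$, so $\kappa_m^2/\lambda^m=O(\lambda^{-2}(n/N)^4)=O(N^{-2})$. In $\kappa_3$, three distinct pairs that form a tree are independent and contribute nothing. Triangles contribute $n^{\underline{3}}(N^{-2}-N^{-3})$, and tuples with a repeated pair contribute $O(n^3N^{-3})$. Since $\lambda\geq\lambda_0$ forces $n\to\infty$, we get $\kappa_3\sim n^3/N^2$ and
\[
S_r\sim\frac{\kappa_3^2}{6\lambda^3}\sim\frac{4}{3N}.
\]
Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Put $p=\tau n^{-\rho}$. The indices are the copies of $H$ in the complete graph, and two copies are adjacent if they share an edge. The mean converges to $\lambda_*=\tau^{e(H)}/|\mathrm{Aut}(H)|$, so Remark \ref{rem:bounded} applies. Let $\gamma'>0$ be the minimum of $v(K)-\rho e(K)$ over all non-empty proper subgraphs $K$. Two copies can meet in a single edge, so $\gamma<2$.

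Consider a connected $m$-tuple with $m\geq2$ and union $F$. Order it so that every copy after the first shares an edge with an earlier one. Let $t$ be the number of copies after the first that are not contained in the union of their predecessors. The tuples with $t=0$ have total weight $O(n^{-(m-1)v(H)})$.

Suppose that $t\geq1$. The quantity $\rho e-v$ vanishes for the first copy. For the growing union it increases by at least $\gamma$ at the first of the $t$ steps, and by at least $\gamma'$ at each later one. A partition into $k$ blocks has weight at most $p^{e(F)+k-1}$, since the blocks can be ordered so that each after the first shares an edge with an earlier one. The total weight for given $t$ and $k$ is therefore
\[
O\left(n^{-\gamma-(t-1)\gamma'-(k-1)\rho}\right).
\]
Bounds on $t$ and $k$ imply a bound on $m$, because a block consists of distinct copies within a graph on at most $(t+1)v(H)$ vertices. Hence (\ref{eq:any}) applies with $h=1/n$.

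It also follows that $n^\gamma\kappa_m$ converges to a limit $\nu_m\geq0$, to which only $t=k=1$ contributes. We have $\nu_2>0$ by the definition of $\gamma$, and $\nu_m=0$ for large $m$. Theorem \ref{thm:main} with a large $r$ gives
\begin{equation}
n^{2\gamma}D(W\Vert\Po(\lambda))\to\sum_{m\geq2}\frac{\nu_m^2}{2\,m!\,\lambda_*^m}.\label{eq:limit}
\end{equation}

For triangles $\lambda_*=\tau^3/6$. The only contributing union consists of two triangles with a common edge, and it has four automorphisms. So $\nu_2=\tau^5/2$, and the other $\nu_m$ vanish.

For four-cycles $\lambda_*=\tau^4/8$, and there are two contributing unions. Two cycles that meet in a single edge form a graph with seven edges, four automorphisms and no further four-cycle. Two cycles that meet in a path of length two form $K_{2,3}$, which has six edges, twelve automorphisms and three four-cycles. Hence
\[
\nu_2=\frac{2\tau^7}{4}+\frac{6\tau^6}{12},\qquad\nu_3=\frac{6\tau^6}{12},
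\]
and the other $\nu_m$ vanish. Substitution in (\ref{eq:limit}) gives the stated limits.
\end{proof}

\end{document}
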